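# A Cascade of Sharp Thresholds for Estimating the Number of Communities in Sparse Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for estimating the number of communities $K$ come with conditions that tie the growth of $K$ to the average degree $d$. We determine the fastest growth that any method can allow in stochastic block models whose edge probabilities are all of order $d/n$. The answer is a staircase with infinitely many steps. Up to a factor $n^{o(1)}$, the limit is $n$ when $d\gg\log n$, it is $n^{1/2}$ when $\log\log n\ll d\ll\log n$, it is $n^{1/3}$ when $\log\log\log n\ll d\ll\log\log n$, and so on. Above the limit, every such model is within vanishing total variation distance of a model with one community fewer. Below it, we give a procedure that overestimates $K$ with vanishing probability under every block model. It returns $K$ exactly for a suitable, arbitrarily small perturbation of any model with polynomially many blocks of equal size and degree. For $d\ll\log n$ it does so although the nodes cannot be classified.

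## 1. Introduction

### 1.1 Motivation

Single-cell studies with more cells tend to report more cell types (Svensson et al., 2020), and the cells are often clustered through a sparse network. This led Jha, Li and Barnett (2022) to estimate the number of communities $K$ in a stochastic block model (SBM) when $K$ grows with the number of nodes $n$. Their sequential multiple test (SMT) allows $K=O(n^{(1-3\gamma)/(4-3\gamma)})$ at average degree $d\asymp n^{1-\gamma}$. This permits growth only for $\gamma<1/3$, and they leave the sparsest networks open.

That rate comes from the analysis of one statistic. We ask for the rate that belongs to the problem. At a given degree, how many communities can a network have if some method is to count them correctly?

### 1.2 Background

Three lines of work are relevant. Sequential tests include the test of Lei (2016) for dense networks, SMT, and the test of Jin et al. (2023) for fixed $K$. The recent test of Wu et al. (2026) requires $K^2\ll d/n^{2/3}$. Penalized likelihood is consistent for fixed $K$ as soon as $d\to\infty$ (Cerqueira, Leonardi and Matias, 2026). Bethe Hessian methods (Le and Levina, 2022; Dong and McKenzie, 2026) reach bounded degrees, and count the eigenvalues above the Kesten–Stigum threshold.

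Recovery of many communities is studied by Chin et al. (2025) and Carpentier, Giraud and Verzelen (2025). At small degrees this relies on a diverging ratio of within-block to between-block probabilities. Rush et al. (2023) give evidence that, in a planted model, counting communities is computationally no easier than finding them. For fixed $K$, subgraph moments can identify an SBM without classifying its nodes (Bickel, Chen and Levina, 2011).

Our question has an analogue for mixtures with independent observations. Donoho (1988) showed that only lower confidence bounds on the number of components are possible in general. Polyanskiy and Wu (2020) and Ma, Wu and Yang (2024) use moment matching to bound the number of components that a sample can reveal. In a network the labels interact, so changing the block weights also changes what every other node observes.

We show that the largest number of communities that can be counted exactly is as follows, up to a factor $n^{o(1)}$. Here $L_0=n$ and $L_{j+1}=\log L_j$.

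| Degree | Number of communities |
|---|---|
| $\log n\ll d\ll n$ | $n$ |
| $\log\log n\ll d\ll\log n$ | $n^{1/2}$ |
| $\log\log\log n\ll d\ll\log\log n$ | $n^{1/3}$ |
| $L_{h+1}\ll d\ll L_h$ | $n^{1/(h+1)}$ |

The result has three parts: i) a procedure whose level is controlled under every SBM, ii) its consistency up to the stated rate, and iii) a matching impossibility theorem for every connectivity matrix with entries of a common order. Section 2 introduces the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. The Supplement contains all proofs.

## 2. Preliminaries

### 2.1 Stochastic Block Model

A model $M=(\mu,W)$ with $K=K(M)$ blocks consists of a positive probability vector $\mu$ on $[K]$ and a symmetric matrix $W\in[0,1]^{K\times K}$. The nodes receive independent labels $x_1,\dots,x_n$ with law $\mu$. Given the labels, the pairs $ij$ are joined independently with probabilities $\rho W(x_i,x_j)$, where $\rho=d/n$ and $d\ge1$ is known. We write $P_M$ for the law of the graph. Both $d$ and $M$ may depend on $n$.

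**A.1** (Common order). There is a constant $c>0$ with $c\le W(x,y)\le1-c$ for all $x,y$.

Since $\rho$ can be rescaled, A.1 says for sparse networks that the ratios of the edge probabilities are bounded.

A constant estimator is correct at any one given model, so consistency is meaningful only together with a requirement at other models. We use the requirement that a sequential test with vanishing level is designed to meet.

**Definition 2.1.** A possibly randomized estimator $\hat K$ is *valid* if $\sup_M P_M(\hat K>K(M))\to0$, the supremum being over all models. A sequence of models is *resolvable* if some valid estimator satisfies $P_M(\hat K=K(M))\to1$ along it.

We write $\mu(f)=\sum_x\mu_xf(x)$. The notation $a\lessapprox b$ means $a\le n^{o(1)}b$, uniformly over the models and functions under discussion.

### 2.2 Main Idea

The exponent has a heuristic explanation. A typical node can reveal which of about $e^{d}$ types it has. A rare node with $D$ neighbours can reveal a word of $D$ letters, one from each neighbour. Each further edge can therefore exponentiate the number of types that are visible in aggregate. When $L_{h+1}\ll d\ll L_h$, it takes $h$ such steps to reach polynomially many types.

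Each step has a cost. A bounded kernel has bounded Hilbert–Schmidt norm, so it carries $m$ orthogonal functions across an edge with amplitude only about $m^{-1/2}$. A block of weight $1/K$ then contributes a chi-square divergence of about $K^{-1}\cdot K^{-h}$ per node. It is visible when $K^{h+1}\ll n$.

### 2.3 Multiple Test for Estimating the Number of Communities

Fix disjoint sets $I$ of $\lfloor n/2\rfloor$ *anchors* and $J$ of $\lfloor n/\log^3n\rfloor$ *probes*, and put $d'=\rho|I|$. Algorithm 1 tests one hypothesis for each possible name $\omega\in[q]^D$ of a community. The hypothesis is that no community has that name.

**Algorithm 1** (for $d\le\log n$). The input consists of integers $q,D$, with $D$ even and $q^D\le n$, and real features $\phi_\beta(v)$ for $v\in I$ and $\beta=(i,k)\in[D]\times[q]$. The features must be computed from the subgraph on $I$.

1. Put $\Gamma=1+\max_\beta|I|^{-1}\sum_v\phi_\beta(v)^2$ and $r=(qD)^5(D\Gamma)^{D/2+2}(\log n)^3/\sqrt n$.
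2. Give each edge between $I$ and $J$ an independent uniform colour in $[D+4]$. For a probe $w$, put
$$Z^{(l)}_\beta(w)=\frac1q+\frac{D+4}{d'}\sum_{v:\ vw\text{ has colour }l}\phi_\beta(v).$$
3. Define polynomials in variables $u_\beta$ by
$$m_\omega=\prod_{i=1}^Du_{i,\omega_i},\qquad p=\sum_\beta(u_\beta^2-u_\beta)^2+\sum_i\Big(\sum_ku_{i,k}-1\Big)^2,\qquad g=(100qD)^2\,p\sum_\beta u_\beta^D.$$
Evaluate $m_\omega$ and $g$ at $w$ by replacing the $l$-th factor $u_\beta$ of each monomial with $Z_\beta^{(l)}(w)$.
4. Split the probes into $\lceil16\log n\rceil$ nearly equal batches. Let $\hat m_\omega$ and $\hat g$ be the medians of the batch means.
5. Return the number $\hat K$ of names with $\hat m_\omega>\frac14\max_{\omega'}|\hat m_{\omega'}|+2(\hat g+2r)$.

At larger degrees, individual probes can be compared directly.

**Algorithm 2** (for $d\gg\log n$). The input is a constant $\lambda>0$ and a partition of $I$ into $o(d)$ classes, computed from the subgraph on $I$.

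1. For each probe, form the vector of its numbers of neighbours in the classes, divided by $d'$.
2. Link two probes if their vectors are within $\lambda/8$ in $\ell_1$. Return the number $\hat K$ of connected components.

## 3. Main Results

### 3.1 Asymptotic Level

**Theorem 3.1.** Algorithm 1 is valid for any features, provided $d,q,D\to\infty$ and $d\le\log n$. Algorithm 2 is valid for any admissible partition, provided $d\gg\log n$.

*Proof.* See Supplement S1.

The theorem assumes neither A.1, nor balanced blocks, nor recovery of the labels. The statistic $\hat g$ measures how far the communities are from having well-defined names, and raises the threshold accordingly.

### 3.2 Asymptotic Power

**Theorem 3.2.** Fix an integer $h\ge0$ and constants $\varepsilon>0$, $0<\eta<c$ and $b\in[c,1-c]$. Suppose $L_{h+1}\ll d\ll L_h$. There is a valid estimator $\hat K$, depending only on these constants and on $n,d$, with the following property.

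Let $n^{\varepsilon}\le K\le n^{1/(h+1)-\varepsilon}$. Let $B$ be any symmetric $K\times K$ matrix with entries in $[c,1-c]$ and row averages uniformly $b+o(1)$. Then there is a model $M=(\mu,W)$ with $K$ blocks such that
$$\max_x|K\mu_x-1|\to0,\qquad \max_{x,y}|W(x,y)-B(x,y)|\le\eta,\qquad P_M(\hat K=K)\to1 .$$

*Proof.* See Supplement S2.

The estimator is Algorithm 1 for $h\ge1$ and Algorithm 2 for $h=0$. It runs in polynomial time, given $n^{o(1)}$ constants that do not depend on the data.

The matrix $B$ can be that of a planted partition model or of a balanced binary tree SBM. If its diagonal exceeds its other entries by more than $2\eta$, then $M$ is assortative and balanced, as SMT requires.

### 3.3 Impossibility

**Theorem 3.3.** Fix an integer $h\ge0$ and $\varepsilon,c>0$, and suppose $d\ll L_h$. Let $M=(\mu,W)$ be any model satisfying A.1 with $K\ge n^{1/(h+1)+\varepsilon}$. Then there are a block $x_0$ and a model $M'=(\nu,W')$ on $[K]\setminus\{x_0\}$ such that
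$$\tfrac12\mu_x\le\nu_x\le\tfrac32\mu_x,\qquad |W'(x,y)-W(x,y)|\le3K^{-1/4},\qquad \mathrm{TV}(P_M,P_{M'})\to0 .$$
The convergence is uniform in $M$.

*Proof.* See Supplement S3.

No separation between the rows of $W$ prevents this. The smaller model inherits balance and any fixed assortativity gap, so restricting attention to such models does not help either.

**Corollary 3.4** (Sharp threshold). Suppose $L_{h+1}\ll d\ll L_h$ and $K=n^{\kappa+o(1)}$ with $\kappa>0$.

i) If $\kappa<1/(h+1)$, there are resolvable sequences of balanced assortative models with $K$ blocks that satisfy A.1.

ii) If $\kappa>1/(h+1)$, no sequence of models with $K$ blocks that satisfies A.1 is resolvable.

For bounded $d$, conclusion ii) holds for every $\kappa>0$.

*Proof.* Part i) follows from Theorem 3.2 with a planted partition matrix $B$. For ii), every valid estimator satisfies
$$P_M(\hat K\ge K)\le P_{M'}(\hat K>K-1)+\mathrm{TV}(P_M,P_{M'})\to0.$$
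If $d$ is bounded, Theorem 3.3 applies with every $h$. ∎

### 3.4 Comparison with Existing Methods

Under A.1, the squared eigenvalues of $dW\operatorname{diag}(\mu)$ sum to at most $d^2$. At most $d/c$ of them can therefore exceed the Kesten–Stigum threshold, which limits methods that count such eigenvalues to $K=O(d)$.

Guarantees that assume recovery of the labels also do not apply to the models of Theorem 3.2 when $h\ge1$. All degrees are then $o(\log n)$. Even given all other labels, the posterior of a node puts mass at most $n^{o(1)}/K$ on each block.

To our knowledge, no earlier guarantee under A.1 allows polynomial $K$ at subpolynomial degree. We also know of no earlier impossibility result, for $K$ polynomially smaller than $n$, that applies at every matrix satisfying A.1.

## 4. Discussion

The two halves of the threshold have different scope. Theorem 3.3 holds for every model satisfying A.1. Theorem 3.2 uses a designed perturbation and features matched to it. It shows that no general impossibility theorem can have a smaller exponent. It does not say that an unperturbed planted partition can be counted at this rate. The algorithms serve to locate an asymptotic boundary, and we report no numerical experiments.

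Three questions remain. We do not determine the exponent in the windows $d\asymp L_h$. We do not know the threshold for a randomly chosen connectivity matrix. Estimating $K$ up to a constant factor may also have a larger threshold than estimating it exactly.

## Supplementary Materials

Throughout, $n$ is large. Auxiliary notation in S3 is independent of that in S1 and S2.

### S1. Proof of Theorem 3.1

**Algorithm 1.** Given the labels, the colour indicators of one anchor–probe pair are within total variation $\rho^2$ of independent Poisson variables with the same means. Since $|I||J|\rho^2\to0$, we may treat them all as Poisson.

Condition on the labels and features of the anchors. The probes are then independent and identically distributed. For a probe with label $x$, the vectors $Z^{(1)},\dots,Z^{(D+4)}$ are independent with common mean
$$u_\beta(x)=\frac1q+\frac1{|I|}\sum_{v\in I}W(x,x_v)\phi_\beta(v).$$
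Each coordinate has second moment at most $2\Gamma+(D+4)\Gamma/d'\le D\Gamma$.

Each $F\in\{g,m_\omega\}$ has degree at most $D+4$, and its absolute coefficients sum to at most $(qD)^5$. Its value at a probe is thus unbiased for $\bar F=\sum_x\mu_xF(u(x))$, with standard deviation at most $(qD)^5(D\Gamma)^{D/2+2}$. By Chebyshev's inequality, a batch mean is within $r$ of $\bar F$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be with probability at most $n^{-2}$. We may therefore assume $|\hat F-\bar F|\le r$ for all these $F$.

Put $\zeta=1/(100qD)$, and call block $x$ *pure* if $p(u(x))\le\zeta^2$. Every coordinate of $u(x)$ is then within $2\zeta$ of $0$ or $1$. For each $i$, exactly one $u_{i,k}(x)$ is near $1$. These indices $k$ form the *name* of $x$. Let $\pi_\omega$ be the total weight of the pure blocks named $\omega$.

For a pure block named $\omega'$,
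$$|m_\omega(u(x))-1\{\omega=\omega'\}|\le\prod_i\big(1\{\omega_i=\omega_i'\}+2\zeta\big)-1\{\omega=\omega'\}.$$
The right side sums over $\omega'$ to $(1+2q\zeta)^D-1\le1/10$. For any other block, $|m_\omega|\le\sum_\beta u_\beta^D\le g$ at $u(x)$. As $g\ge0$, we obtain
$$|\hat m_\omega-\pi_\omega|\le\tfrac1{10}\max_{\omega'}\pi_{\omega'}+\hat g+2r. \tag{1}$$

Hence $\max\pi\le\frac{10}9(\max|\hat m|+\hat g+2r)$. If $\pi_\omega=0$, it follows that $\hat m_\omega\le\frac19\max|\hat m|+\frac{10}9(\hat g+2r)$, so $\omega$ is not counted. At most $K$ names have $\pi_\omega>0$, and thus $\hat K\le K$.

**Algorithm 2.** Condition on all labels and on the partition. The mean vector of a probe depends only on its label. Apply Bernstein's inequality to each of the $2^{o(d)}$ signed sums of its coordinates. Except with probability $n2^{o(d)}e^{-\Omega(d)}=o(1)$, every probe is within $\lambda/16$ of its mean in $\ell_1$. Probes with equal labels are then linked, so $\hat K\le K$. ∎

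### S2. Proof of Theorem 3.2

We may assume $\varepsilon<1/(h+1)$. Put $\lambda=\eta/(4h+10)$ and $N=n^{1/(h+1)-\varepsilon}$. Until S2.4, let $h\ge1$. Norms of functions on finite sets are $L^2$ norms for the uniform probability. The use of successively exponential levels recalls the construction of Gowers (1997) for the regularity lemma.

#### S2.1 The model

**Alphabets.** Choose $t\to\infty$ with $t\le L_2$ and $tL_{h+1}=o(d)$. For $1\le j\le h$, let $q_j$ be the least power of two that is at least $L_{h+1-j}^{\,t}$. Let $D_h$ be the least even integer with $q_h^{D_h}\ge2N$. For $j<h$, let $D_j$ be the least integer with $q_j^{D_j}\ge4q_{j+1}D_{j+1}$. Put $\mathcal X_j=[q_j]^{D_j}$.

The bottom alphabet is $\mathcal X_0=\mathcal C_1\times\mathcal C_2\times\mathcal C_3$, with factors whose sizes are powers of two:

- $\mathcal C_1$ consists of $\Theta(d^{1/3})$ equally spaced points from $-1$ to $1$.
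- For $i=1,2$, $\mathcal C_{i+1}$ is a set of even, mean-zero, $\pm1$-valued functions on $\mathcal C_i$. It is closed under negation, and its elements are at distance at least $1$ from one another.
- The sizes satisfy $q_1D_1\le|\mathcal C_3|<2q_1D_1$ and $\log|\mathcal C_3|\ll|\mathcal C_2|\ll d$.

The last condition can be met because $\log|\mathcal C_3|=O(tL_{h+1})$. To construct the sets, note that on a symmetric set of $4m$ nonzero points the even mean-zero functions contain a copy of $\{\pm1\}^m$. By Hoeffding's inequality, this cube contains $\lfloor e^{m/20}\rfloor$ vectors with pairwise correlations in $[-\frac12,\frac12]$. Take as many as needed, together with their negatives.

These choices, and $d\le L_h$, give
$$2\le D_j\le L_{h+1-j}=q_j^{o(1)},\quad 4q_jD_j\le|\mathcal X_{j-1}|=q_j^{1+o(1)},\quad q_h=n^{o(1)},\quad |\mathcal X_h|\lessapprox N. \tag{2}$$

Identify every factor of every $\mathcal X_j$ with a group $\mathbb Z_2^m$. For $\beta\in[D_j]\times[q_j]$, choose distinct characters $\chi^j_\beta$ of $\mathcal X_{j-1}$ that are nontrivial on both its first and its last factor. By (2), there are enough of them.

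**Blocks.** Let $\mathcal A=\mathcal X_0\times\dots\times\mathcal X_{h-1}$, a set of size $n^{o(1)}$. Divide the $K$ blocks into groups indexed by $\mathcal A$, with sizes differing by at most one. We require every row of $B$ to have average $b+o(1)$ on every group. A random division achieves this by Hoeffding's inequality.

Give each group weight $1/|\mathcal A|$, shared equally among its blocks. A block $x$ now has coordinates $x^0,\dots,x^{h-1}$, which are independent and uniform under $\mu$.

Also give the blocks distinct names $x^h\in\mathcal X_h$. Within each group, use complete orbits of the diagonal translation action of $[q_h]$, and at most one incomplete orbit. This is possible since $|\mathcal X_h|\ge2N$.

For $\beta=(i,k)$, put $e^j_\beta(x)=1\{x^j_i=k\}$. For $j<h$, put $\bar e^j_\beta(x)=1/q_j$. Let $\bar e^h_\beta(x)$ be the average of $e^h_\beta$ over the group of $x$. The choice of names gives $|\bar e_\beta^h-1/q_h|\lessapprox1/K$.

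**Connectivity.** Write $x^0=(a_1,a_2,a_3)$ and $y^0=(a_1',a_2',a_3')$, and define
$$U_0(x,y)=a_1+a_2(a_1')+a_3(a_2'),\qquad U_j(x,y)=\frac1{D_j}\sum_\beta\big(e^j_\beta(x)-\bar e^j_\beta(x)\big)\chi^j_\beta(y^{j-1}).$$
Let $\tilde B$ be $B$ centred within groups in both variables, so that $\tilde B=B-b+o(1)$ entrywise. Set
$$W(x,y)=b+\tilde B(x,y)+\lambda\sum_{j=0}^h\{U_j(x,y)+U_j(y,x)\}.$$
Since $|U_0|\le3$ and $|U_j|\le2$, we have $|W-B|\le\eta$.

For fixed $x$ and $y\sim\mu$,
$$\mathbb E[W(x,y)\mid a_1',a_2']=b+\lambda\{a_1+a_1'+a_2(a_1')+a_2'(a_1)+a_3(a_2')\}, \tag{3}$$
$$\mathbb E[W(x,y)\chi^j_\beta(y^{j-1})]=\frac\lambda{D_j}\big(e^j_\beta(x)-\bar e^j_\beta(x)\big). \tag{4}$$
To see this, view each term of $W$ as a function of $y$. The terms $\tilde B(x,y)$ and $U_h(y,x)$ have mean zero on every group. The terms $U_0(x,y)$ and $U_j(y,x)$, $j<h$, are sums of functions of single factors, and so are orthogonal to all the chosen characters. Those characters are orthonormal and have conditional mean zero given $(a_1',a_2')$. The terms $a_3'(a_2)$ and $U_j(y,x)$, $1\le j<h$, also have conditional mean zero.

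#### S2.2 Unbiased features on a branching process

Consider the process in which a node with label $x$ has independent $\mathrm{Poisson}(d'W(x,y)\mu_y)$ numbers of children with each label $y$. The root label has law $\mu$.

**Lemma S2.1.** For $0\le j<h$ there is a linear map $f\mapsto\hat f$, from functions on $\mathcal X_j$ to randomized statistics of the first $j+3$ unlabelled generations, such that
$$\mathbb E[\hat f\mid\text{root label }x]=f(x^j),\qquad \mathbb E\hat f^2\le\gamma_j\|f\|^2,\qquad 1\le\gamma_j=|\mathcal X_j|^{j+o(1)}.$$

*Proof for $j=0$.* For $i=1,2,3$, estimate $(a_1,\dots,a_i)$ by maximum likelihood from the stage $i-1$ estimates at the children. Stage $0$ is constant. We claim that the law of the estimate depends only on $(a_1,\dots,a_i)$, through a stochastic matrix $T_i$. We also claim that $T_i-\mathrm{Id}$ has absolute row and column sums $o(1)$.

Assume this for $i-1$, and put $w_x=\mathbb E[W(x,y)\mid a_1',\dots,a_{i-1}']$. The children's estimates form a Poisson process with density $d'T_{i-1}^\top w_x$ relative to the uniform probability. By (3), $w_x$ depends only on $(a_1,\dots,a_i)$, and
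$$\|w_x-w_{\tilde x}\|^2\ge\lambda^2\sum_{l\le i}\|a_l-\tilde a_l\|^2.$$
Indeed, the terms of the difference are mutually orthogonal. For the last two terms, this is because $a_2'(a_1)$ is odd in $a_2'$ and $a_3(a_2')$ is even.

We have $T_{i-1}^\top w_x\le2$ and $\|T_{i-1}^\top f\|\ge\|f\|/2$. The Hellinger affinity of the two Poisson processes is therefore at most $\exp(-d'\|w_x-w_{\tilde x}\|^2/64)$. This bounds the corresponding off-diagonal entry of $T_i$. Each off-diagonal row or column sum is then at most
$$\big(1+|\mathcal C_1|e^{-\Omega(d^{1/3})}\big)\big(1+|\mathcal C_2|e^{-\Omega(d)}\big)\big(1+|\mathcal C_3|e^{-\Omega(d)}\big)-1=o(1).$$
This proves the claims. Let $\hat f$ be $T_3^{-1}f$ evaluated at the final estimate. It is unbiased, and we may take $\gamma_0=8$.

*Induction step.* Colour the children independently and uniformly from $[D_j]$. For $\beta=(i,k)$, put
$$Z_\beta=\frac1{q_j}+\frac{D_j^2}{\lambda d'}\sum_{\text{children }v\text{ of colour }i}\hat\chi^j_\beta(v).$$
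Given the root label, the vectors $Z_{i,\cdot}$ are independent. By (4), $Z_\beta$ has mean $e^j_\beta(x)$.

Let $\theta\in\mathbb R^{q_j}$ be a Euclidean unit vector, so that $\sum_k\theta_k\chi^j_{i,k}$ has norm one. The variance formula for Poisson sums gives
$$\mathbb E[\langle\theta,Z_{i,\cdot}\rangle^2\mid x]\le1+\frac{D_j^3\gamma_{j-1}}{\lambda^2d'}\le D_j^3\gamma_{j-1}.$$

Define $\hat f=\sum_\omega f(\omega)\prod_iZ_{i,\omega_i}$, which is unbiased. Second-moment matrices of independent vectors tensorize. We may thus take
$$\gamma_j=|\mathcal X_j|\,(D_j^3\gamma_{j-1})^{D_j},$$
which is $|\mathcal X_j|^{j+o(1)}$ by (2). ∎

#### S2.3 Consistency

Run Algorithm 1 with $q=q_h$, $D=D_h$ and $\phi_\beta(v)=(D/\lambda)\hat\chi^h_\beta(v)$. The statistic is computed from the neighbourhood of $v$ of depth $h+2$ in the subgraph on $I$. Set it to zero if that neighbourhood has a cycle or a degree above $\log^2n$. Since $D_j\le L_2$ for $j<h$, the recursion gives $|\phi_\beta|\le\exp(L_2^{O(1)})=n^{o(1)}$.

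The labelled neighbourhoods of two fixed anchors can be coupled to two independent branching processes with failure probability $n^{-1+o(1)}$. Indeed, outside an event of probability $n^{-\omega(1)}$, the exploration meets polylogarithmically many nodes. At each step, collisions, depletion, conditioning on absent edges and Poisson approximation each cost $n^{-1+o(1)}$, whatever $K$ is. On the branching process, the degree cutoff changes the means by $n^{-\omega(1)}$, by Cauchy–Schwarz.

The anchor averages of $\phi_\beta^2$ and of $W(x,x_v)\phi_\beta(v)$ thus have variance $n^{-1+o(1)}$. Their means are within $n^{-1+o(1)}$ of the branching process values. Lemma S2.1, (4) and $K\le\sqrt n$ now give, with probability tending to one,
$$\Gamma\le q^{h-1+o(1)},\qquad \sum_x\mu_x\sum_\beta\big(u_\beta(x)-e_\beta^h(x)\big)^2\lessapprox n^{-1}+K^{-2}\lessapprox K^{-2}.$$

In particular, the inner sum is $\lessapprox1/K$ for every $x$. Every block is therefore pure with name $x^h$, and $\bar g\lessapprox K^{-2}$. By (2),
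$$Kr\lessapprox N\cdot N^{(h-1)/2}n^{-1/2}=n^{-\varepsilon(h+1)/2}.$$
Hence $\hat g+2r=o(1/K)$. By (1), each of the $K$ names in use has $\hat m_\omega\ge0.8/K$, while the threshold is at most $0.3/K$. Together with Theorem 3.1, this gives $P_M(\hat K=K)\to1$.

#### S2.4 The case $h=0$

By discarding edges at random, we may assume $\log n\ll d\le\log^2n$. Take $n\le|\mathcal C_3|<2n$ and $\log n\ll|\mathcal C_2|\ll d$. Index the groups by $\mathcal C_1\times\mathcal C_2$. Give the blocks distinct names $a_3\in\mathcal C_3$ in opposite pairs, with at most one unpaired name in each group.

Define $W$ as before, but subtract from $a_3$ its group average, which is $o(1)$. Identity (3) holds with this replacement, and the first two stages in Lemma S2.1 are unchanged.

Run Algorithm 2 with the anchors classified by their estimate of $a_2$. By the coupling above and Markov's inequality, a fraction $o(1)$ is misclassified. For distinct blocks $x,\tilde x$, the function $f=a_3-\tilde a_3$ satisfies $|f|\le2$ and, by (3),
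$$\mathbb E\big[(W(x,y)-W(\tilde x,y))f(a_2')\big]=\lambda\|f\|^2+o(1)\ge\lambda-o(1).$$
Hoeffding's inequality transfers this to the anchor averages, uniformly over pairs of blocks. The mean vectors of distinct blocks are thus at least $\lambda/2-o(1)$ apart in $\ell_1$, so their probes are not linked. With probability tending to one every block contains a probe, and $\hat K=K$. ∎

### S3. Proof of Theorem 3.3

If $h=0$ or $K>n^2$, delete the lightest block and renormalize. This changes the law by at most $n/K$. From now on let $h\ge1$ and $K\le n^2$, and put
$$\sigma=(h-1)/2,\qquad\delta=K^{-\sigma/2}.$$

#### S3.1 A host graph

Draw $H\sim G(n,\rho)$ independently of the labels. Mark each edge $ij$ of $H$ by $Y_{ij}\sim\mathrm{Bernoulli}(W(x_i,x_j))$. The edges marked $1$ have law $P_M$. It therefore suffices to compare the laws of the marks for a typical fixed $H$. Write $W^1=W$ and $W^0=1-W$.

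Choose $\theta\to\infty$ with $de^\theta=o(L_h)$. By comparison with a branching process, the size $X_j$ of a ball of radius $j$ satisfies $\mathbb Ee^{\theta X_j}\le m_j$, where $m_0=e^\theta$ and $m_{j+1}=\exp(\theta+dm_j)$. Induction gives $\log m_j=o(L_{h+1-j})$ for $1\le j\le h$, so $m_h\le n$. With probability tending to one, every ball of radius $h$ thus has at most
$$s=3\log n/\theta=o(\log n)$$
nodes. In particular, $C^s=n^{o(1)}$ for every constant $C>0$.

Call a node *bad* if its ball of radius $R=6h(h+1)$ contains a cycle. A bad node starts a path with at most $2R+1$ nodes whose last node has a further edge back to the path. The expected number of bad nodes is therefore at most $(2R+1)^2d^{2R+1}$. We may assume that there are $n^{o(1)}$ of them.

#### S3.2 Messages are nearly low-dimensional

Take a rooted tree $T$ of depth at most $h$ with at most $s$ nodes, with marks $y$ on its edges and labels $z$ at depth $h$. Its *message* is
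$$f_{T,z}(x)=\int\prod_{uv\in T}W^{y_{uv}}(x_u,x_v),$$
where the root has label $x$ and the labels at depths $1,\dots,h-1$ are integrated against $\mu$. Messages take values in $[c^s,1]$. There are at most $8^s$ marked trees.

**Lemma S3.1.** There are $\Lambda=n^{o(1)}$ and subspaces $V_0\subset V_1\subset\cdots$ of $\mathbb R^K$, with $1\in V_0$, such that the following holds whenever $2^\ell\le K$. The dimension of $V_\ell$ is at most $\Lambda2^\ell$, and every message is within $\Lambda2^{-\sigma\ell}$ of $V_\ell$ in the supremum norm.

*Proof.* The case $h=1$ is trivial. For a map $F$ from $[K]$ to a Hilbert space, put $\|F\|=\max_x\|F(x)\|$. Its rank is the dimension of the span of its values. Define
$$a_m(F)=\min_{\operatorname{rank}F'<m}\|F-F'\|,\qquad |F|_\alpha=\sup_{m\ge1}m^\alpha a_m(F).$$

*An edge gains one half in the exponent.* Write $WF(x)=\mu(W(x,\cdot)F)$. Split $F=F'+G$ with $\operatorname{rank}F'<m$ and $\|G\|=a_m(F)$. The operator $g\mapsto\mu(gG)$ on $L^2(\mu)$ has Hilbert–Schmidt norm at most $\|G\|$. It is therefore within $\|G\|/\sqrt m$ of an operator of rank less than $m$. Applying it to $W(x,\cdot)$ gives $a_{2m-1}(WF)\le m^{-1/2}a_m(F)$. Thus
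$$|WF|_{\alpha+1/2}\le2^{\alpha+1/2}|F|_\alpha, \tag{5}$$
and the same holds for $W^0$.

*A product loses arbitrarily little.* For $\alpha\ge0$ and $\gamma>0$, we claim
$$|F_1\otimes\dots\otimes F_D|_\alpha\le C_{\alpha,\gamma}^D\prod_i|F_i|_{\alpha+\gamma}. \tag{6}$$
We use the sparse tensor approximation of Smolyak (1963). Normalize so that $|F_i|_{\alpha+\gamma}=1$. Differences of best approximations give $F_i=\sum_{\ell\ge0}F_{i\ell}$, where $F_{i\ell}$ has rank at most $3\cdot2^\ell$ and norm at most $2\cdot2^{-(\alpha+\gamma)\ell}$.

Put $\beta=\gamma/(\alpha+1)$ and $C_0=\sum_{\ell\ge0}2^{-\beta\ell}$. Expand the product and keep the terms with $\sum_i\ell_i\le t$. Their total rank is at most $(3C_0)^D2^{(1+\beta)t}$. The other terms have total norm at most $(2C_0)^D2^{-\alpha(1+\beta)t}$. Choosing the real number $t$ so that $(4C_0)^D2^{(1+\beta)t}=m$ proves (6).

*Application to a tree.* For $u$ at depth $h-2$, put $F_u(x)=\bigotimes_vW^{y_{uv}}(x,\cdot)$, where $v$ runs over the children of $u$ and each factor lies in $L^2(\mu)$. At smaller depths, put $F_u=\bigotimes_vW^{y_{uv}}F_v$. Empty products equal $1$.

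If $F$ is the map at the root, then $f_{T,z}(x)=\langle F(x),g_z\rangle$. Here $g_z$ is the tensor product, over the nodes $v$ at depth $h-1$, of the functions $\prod_wW^{y_{vw}}(\cdot,z_w)$. In particular $\|g_z\|\le1$. By (5) and (6), for small $\gamma$,
$$|F|_{(h-2)(1/2-\gamma)}\le C_{h,\gamma}^{\,s}.$$
Let $\gamma\to0$ slowly. Since $s=o(\log n)$, we get $a_m(F)\lessapprox m^{-(h-2)/2}$ for $m\le K$.

*The last half.* Split $F=F'+G$ as above and use a random projection (Johnson and Lindenstrauss, 1984). For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$, Bernstein's inequality gives, with positive probability,
$$\Big|\langle G(x),g_z\rangle-\frac1m\sum_l\langle G(x),\zeta_l\rangle\langle\zeta_l,g_z\rangle\Big|\le\frac{C\|G\|\log^2n}{\sqrt m}$$
for all of the at most $K^s$ pairs $(x,z)$. All messages of $T$ thus lie within $n^{o(1)}m^{-\sigma}$ of one space of dimension at most $2m$. Sum these spaces over $T$ and over $m=1,2,4,\dots,2^\ell$, and add the constants. ∎

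#### S3.3 Removing a block

Let $\ell$ be the largest integer with $(2\ell+2)\Lambda^24^\ell\le K/100$. Put $V=V_\ell$ and $k=\dim V$. Then $k\le\sqrt K/10$ and $2^{-\sigma\ell}\lessapprox\delta$.

**A change of density.** We use a variant of the device of Lewis (1978). Let $v$ be the vector of functions in a basis of $V$. Choose $\tau\ge1$ on $[K]$ to minimize the coercive function
$$\log\det\mu(vv^\top/\tau)+k\mu(\tau).$$
Write $\|f\|_\tau^2=\mu(f^2/\tau)$, and let $\Pi$ be the orthogonal projection onto $V$ for this norm. Let $\varrho(x)$ be the sum of the squares of an orthonormal basis of $V$ at $x$.

The first-order conditions say that $\varrho\le k\tau^2$, with equality where $\tau>1$. Since $\mu(\varrho/\tau)=k$, it follows that
$$\mu(\tau)\le2,\qquad |f(x)|\le\sqrt k\,\tau(x)\|f\|_\tau\quad(f\in V). \tag{7}$$

**The moments to be matched.** With products of spaces understood as spans, put
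$$\mathcal U=\sum_{j=0}^{2\ell}V_jV_{2\ell-j}+\tau^{-1}VV,\qquad\text{so that }\dim\mathcal U\le K/100.$$
For a message $f$, let $\bar f\in V$ be its approximation from Lemma S3.1, and put $f^\perp=f-\bar f$. For any messages $f,g$,
$$\|f^\perp\|_\infty\lessapprox\delta,\qquad \operatorname{dist}_\infty(fg,\mathcal U)\lessapprox\delta^2,\qquad\operatorname{dist}_\infty(\bar fg,\mathcal U)\lessapprox\delta^2. \tag{8}$$
To prove the last two bounds, telescope $f=\sum_{j=0}^{2\ell+1}f_j$, with $\|f_j\|_\infty\lessapprox2^{-\sigma j}$ and $f_j\in V_j$ for $j\le2\ell$. Do the same for $g$. The products $f_ig_j$ with $i+j\le2\ell$ lie in $\mathcal U$. Each of the other $O(\ell^2)$ products is $\lessapprox\delta^2$.

**New weights.** Call $x$ *light* if $\mu_x\tau(x)\le4/K$. By (7), at least half of the blocks are light. Let $Q$ be the Euclidean projection onto the vectors $\xi$ that are supported on light blocks and satisfy $\mu(\xi u)=0$ for all $u\in\mathcal U$.

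The sum of $1-Q_{xx}$ over light blocks is at most $K/100$. Hence at least $K/4$ blocks $x_0$ have $Q_{x_0x_0}\ge4/5$. For any such block, put
$$\xi=-Qe_{x_0}/Q_{x_0x_0},\qquad\nu=(1+\xi)\mu.$$
Then $\xi(x_0)=-1$ and $\sum_x\xi(x)^2\le5/4$, so $|\xi|\le1/2$ elsewhere. Since $1\in\mathcal U$, the vector $\nu$ is a probability with the properties claimed in the theorem.

Write $\mathbb E_{x_0}$ for the uniform average over the admissible $x_0$. For any fixed function $g$,
$$\mu(\tau\xi^2)\le\frac5K,\qquad \mathbb E_{x_0}\,\mu(\xi g)^2\le\frac{25}{K^2}\min_{u\in\mathcal U}\|g-u\|_\tau^2. \tag{9}$$
For the second bound, $\mu(\xi g)$ is coordinate $x_0$ of $Q(\mu_xg(x))_x$, divided by $-Q_{x_0x_0}$. The squared Euclidean norm of that vector is at most $\sum_{x\text{ light}}\mu_x^2g(x)^2\le4\|g\|_\tau^2/K$. Subtracting $u\in\mathcal U$ from $g$ does not change $\mu(\xi g)$.

**New connectivity.** Define $Eg=-\tau^{-1}\Pi(\tau\xi g)$ and $\kappa=\mathrm{Id}+E$. By (7) and (9),
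$$\|Eg\|_\infty\le K^{-1/4}\|g\|_\infty,\qquad\|Eg\|_{L^2(\mu)}\le\sqrt{5/K}\,\|g\|_\infty. \tag{10}$$
Self-adjointness of $\Pi$ gives, for all $f$ and $g$,
$$\mu(fEg)=-\mu(\xi g\,\Pi f). \tag{11}$$
Because $VV\subset\mathcal U$, the map $E$ vanishes on $V$. Because $\tau^{-1}VV\subset\mathcal U$, we have $\mu(\xi fEg)=0$ for $f\in V$. Therefore
$$\nu(fEg)=-\mu(\xi fg)\quad\text{and}\quad\nu(f\,\kappa g)=\mu(fg)\qquad(f\in V). \tag{12}$$

Let $W'=\kappa W\kappa^\top$, restricted to the support of $\nu$. By (10), $|W'-W|\le3K^{-1/4}$. Since $\kappa1=1$, we also have $1-W'=\kappa W^0\kappa^\top$ there.

#### S3.4 The effect at one node

Define the multilinear form
$$\Delta(u_1,\dots,u_D)=\nu\Big(\prod_j\kappa u_j\Big)-\mu\Big(\prod_ju_j\Big).$$
It is integration against a signed measure on $[K]^D$. For $D\le s$, (9) and (10) bound its total mass by
$$\|\Delta\|_1\le\mu(|\xi|)+(1+K^{-1/4})^s-1\le3sK^{-1/4}. \tag{13}$$

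**Lemma S3.2.** Let $u_1,\dots,u_D$ be the messages of the branches at the root of one tree as in S3.2. Then

(a) $|\Delta(u_1,\dots,u_D,g)|\lessapprox\delta K^{-1/2}\|g\|_\infty$ for every $g$ and every admissible $x_0$;

(b) $\mathbb E_{x_0}\Delta(u_1,\dots,u_D)^2\lessapprox\delta^4K^{-2}=K^{-h-1}$.

*Proof.* The products $f=\prod_ju_j$ and $f_j=\prod_{i\ne j}u_i$ are messages. Put $e_j=Eu_j=Eu_j^\perp$. By (8) and (10), $\|e_j\|_{L^2(\mu)}\lessapprox\delta K^{-1/2}$ and $\prod_j(1+|e_j|)\le2$. Recall also that $\nu\le\frac32\mu$.

(a) Replacing $\prod_j(u_j+e_j)$ by $f$ costs $\lessapprox\delta K^{-1/2}\|g\|_\infty$. By (12), what remains is
$$\nu(f\kappa g)-\mu(fg)=\nu(f^\perp Eg)+\mu(\xi f^\perp g).$$
This satisfies the same bound, by (8)–(10).

(b) Expanding the product gives
$$\Delta=\mu(\xi f)+\sum_j\nu(f_je_j)+O(n^{o(1)}\delta^2/K).$$
By (11) and (12),
$$\nu(f_je_j)=-\mu(\xi\bar f_ju_j)-\mu(\xi u_j^\perp\,\Pi f_j^\perp)+\mu(\xi f_j^\perp e_j).$$
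The last term is $O(n^{o(1)}\delta^2/K)$ by Cauchy–Schwarz. Thus $\Delta=\mu(\xi\Psi)+O(n^{o(1)}\delta^2/K)$, where
$$\Psi=f_1u_1-\sum_j\big(\bar f_ju_j+u_j^\perp\,\Pi f_j^\perp\big).$$
Here $D\ge1$, since $\Delta=0$ for $D=0$. The function $\Psi$ does not depend on $x_0$. By (8), and because $\Pi$ contracts $\|\cdot\|_\tau$, its distance from $\mathcal U$ in that norm is $\lessapprox\delta^2$. Now apply (9). ∎

#### S3.5 From one node to the whole network

**Switching nodes.** Say that a node is *switched* if its label is drawn from $\nu$ and $\kappa$ is applied to its argument of $W$. The resulting kernels take values in $[0,1]$, so each set of switched nodes defines a law for the marks. Switching none gives the law $P$ under $M$. Switching all gives the law $P'$ under $M'$.

Give each node one coordinate in $[K]$ for each incident edge. The probability of the marks is then the integral of $\prod_eW^{Y_e}$ against a product of signed measures, one for each node. An unswitched node contributes $\mu$ placed on the diagonal. Switching it adds $\Delta$.

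**Clusters.** A *cluster* is a nonempty set of nodes that is connected when nodes within distance $2h$ are declared adjacent. For a cluster $C$, fix the labels at distance exactly $h$ from $C$. Consider the edges with an endpoint at distance less than $h$ from $C$. For $S\subset C$, let $Z_C(S)$ be the conditional probability of the marks on these edges when $S$ is switched. Put
$$\psi_C=\sum_{S\subset C}(-1)^{|C\setminus S|}\,Z_C(S)/Z_C(\emptyset).$$
The numerator is the integral with $\Delta$ at every node of $C$.

Regard $\psi_C$ as a random variable under $M$. It depends only on the labels and marks within distance $h$ of $C$. It has mean zero, because each $Z_C(S)$ sums to one over the marks.

For a general set $S$, let $\psi_S$ be the product of $\psi_C$ over the maximal clusters of $S$, with $\psi_\emptyset=1$. The factors are independent, as their neighbourhoods are disjoint. Expanding the product of the measures gives
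$$P'(Y)/P(Y)=\mathbb E\Big[\sum_{S\subset[n]}\psi_S\ \Big|\ Y\Big]. \tag{14}$$

**A bound for all clusters.** Fix all labels outside $C$. At most $s|C|$ edges meet $C$, so (13) bounds the ratio of the two integrals over $C$ by $(3sK^{-1/4}c^{-s})^{|C|}$. The other factors are positive and common to both. Hence
$$|\psi_C|\le K^{-|C|/5}. \tag{15}$$

**Clusters without bad nodes.** We claim that one choice of $x_0$, independent of $H$, gives
$$\|\psi_C\|_2\lessapprox K^{-(h+1)/2} \tag{16}$$
for all such clusters. For $|C|>3(h+1)$ this follows from (15). Smaller clusters lie, together with their neighbourhoods, in a ball that is a tree.

If $|C|=1$, then $\psi_C=\Delta(u_1,\dots,u_D)/\mu(\prod_ju_j)$, and the denominator is at least $c^s$. The law of the marks and boundary labels does not depend on $x_0$. Lemma S3.2(b) therefore gives $\mathbb E_{x_0}\|\psi_C\|_2^2\lessapprox K^{-h-1}$. The norm depends only on $x_0$ and the shape of the ball, and there are at most $4^s$ shapes. Choose $x_0$ to minimize the sum of the squared norms over all shapes.

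If $2\le|C|\le3(h+1)$, take two leaves of the subtree spanned by $C$. Both belong to $C$. At each of them, all branches but one avoid $C$ and are cut off at distance $h$. Integrate out those branches. By Lemma S3.2(a), each leaf then contributes a signed measure of total mass $\lessapprox\delta K^{-1/2}$. All other measures have total mass at most one, and all edge factors are at most one. Since $Z_C(\emptyset)\ge c^{s|C|}$, we get $|\psi_C|\lessapprox\delta^2/K=K^{-(h+1)/2}$. This proves (16).

**Summation.** Since $K\ge n^{1/(h+1)+\varepsilon}$, the bound (16) is at most $n^{-(1+\varepsilon)/2}$. Take a weighted geometric mean with (15), and multiply over clusters. There is then a constant $a>0$ such that, for every nonempty $S$,
$$\|\psi_S\|_2\le n^{-a|S|},\qquad\text{and}\qquad\|\psi_S\|_2\le n^{-1/2-a|S|}\ \text{ if }S\text{ has no bad node}.$$

By (14) and Jensen's inequality,
$$1+\chi^2(P'\|P)\le\sum_{S,S'}\mathbb E[\psi_S\psi_{S'}].$$
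Each expectation factorizes over the maximal clusters $G$ of $S\cup S'$. The factor of $G$ is zero unless $G$ meets both $S$ and $S'$. Otherwise, Cauchy–Schwarz bounds it by $n^{-a|G|}$, and by $n^{-1-a|G|}$ if $G$ has no bad node.

There are at most $3^{|G|}$ choices of $(S\cap G,S'\cap G)$. Balls of radius $2h$ have at most $s^2$ nodes, so at most $(es^2)^m$ clusters of size $m$ contain a given node. Consequently
$$\log\big(1+\chi^2(P'\|P)\big)\le\big(1+\#\{\text{bad nodes}\}\big)\sum_{m\ge1}(3es^2n^{-a})^m\to0.$$
This holds uniformly over a set of host graphs of probability tending to one. Averaging over $H$ and discarding the edges marked $0$ gives $\mathrm{TV}(P_M,P_{M'})\to0$. ∎
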